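\documentclass[11pt, a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font=small,width=.85\textwidth]{caption}
\usepackage{xspace}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\fspeo}{FSP-EO\xspace}
\newcommand{\I}{{\mathcal{I}}}
\newcommand{\X}{{\mathcal{X}}}

\title{A Short Hardness Proof for Feature Selection\\ in Data-Driven Explainable Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution to an optimization problem can be explained by pointing to similar decisions that were made in similar situations. This requires a small set of instance features under which neighboring instances have similar solutions. Aigner, Goerigk, Hartisch, Liers, Miehlich and R\"osel proved that choosing such a set optimally is NP-hard, whether ties between neighbors are broken optimistically or pessimistically. In this work, we give a short proof of their theorem. We arrange the data points in a sequence along which every feature increases, so that a single comparison of two distances determines each nearest neighbor. The objective value is then twice the number of sets missed in a Hitting Set instance. Both problem variants are thus hard already for one neighbor and one binary solution feature.
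\end{abstract}

\section{Introduction}

\subsection{Motivation}

The result of an optimization model is more likely to be put into practice if the people affected by it can see why it is reasonable. In the framework of \citet{aigner2024framework}, the reason is a precedent: the proposed solution is compared with the solutions of the most similar historic instances. Which instances are most similar depends on the features by which they are compared. \citet{aigner2025feature} therefore introduced the Instance Feature Selection Problem for Explainable Optimization (\fspeo). It asks for at most $L$ features under which the solution of each historic instance is close to the solutions of its $k$ nearest neighbors.

Their main theorem states that the \fspeo is NP-hard, which is the justification for treating it by integer programming and local search. Most of the work in their proof goes into finding the neighbors of each data point, because these change with the selected features. We avoid this work by letting all features sort the data points in the same order. Whatever is selected, the nearest neighbor of a point can then only be its predecessor or its successor.

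\emph{Our contributions:}
\begin{itemize}
\item We give a short, direct proof that the optimistic and the pessimistic \fspeo are NP-hard. It needs only $k=1$ and a single binary solution feature.
\item We show that the argument extends to every fixed $k$ and every $r$-norm, and that it rules out any approximation ratio unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

\emph{Outline:} Section~\ref{sec:literature} relates our proof to earlier ones. Section~\ref{sec:setting} states the problem and shows the idea of the reduction on a small example. The proof follows in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} concludes.

\subsection{Related Literature}\label{sec:literature}

The only earlier hardness proof for the \fspeo that we know of is that of \citet[Theorem~1; Theorem~4.4 in the first version]{aigner2025feature}. It reduces from Maximum Coverage. For $m$ elements to be covered, it uses $(m+1)(m+2)$ data points of four types, $m+2$ solution features, and $k=m$ neighbors. It then tabulates the solution distances and determines the neighborhoods separately for each type. We keep two ideas from this proof. First, selecting features corresponds to choosing a cover, and the objective counts what remains uncovered. Second, a shift by a multiple of the all-ones vector gives a reference distance that depends only on the number of selected features. What we add is the monotone arrangement. With it, $2m+2$ data points suffice, and neither the table nor the analysis by type is needed.

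Covering problems have a longer history in feature selection for classification. \citet{davies1994np} use Vertex Cover to show that it is NP-hard to find a smallest feature set on which no two examples from different classes agree. Lower bounds on the approximability of feature and prototype selection are given by \citet{nock2000sharper}. For nearest-neighbor classifiers, \citet{barcelo2025explaining} reduce Vertex Cover to finding a smallest set of features that determines one given prediction. These works study other objectives, and we do not rely on their results.

\section{Problem Setting}\label{sec:setting}

\subsection{Feature Selection in Explainable Optimization}

We follow the notation of \citet{aigner2025feature} and write $[n]=\{1,\ldots,n\}$. There are $N$ historic data points $(I^i,x^i)_{i\in[N]}$, each consisting of an instance and a solution. They enter the problem only through their instance features $\phi_\I(I^i)\in\mathbb{Q}^p$ and their solution features $\phi_\X(I^i,x^i)\in\mathbb{Q}^q$, so we specify data points by these two vectors.\footnote{Any two vectors $z$ and $y$ are the features of an instance and its optimal solution. Take $I=(z,y)$ with the optimization problem $\min_x\|x-y\|_1$, and set $\phi_\I(I)=z$ and $\phi_\X(I,x)=x$.} The framework allows general metrics on both feature spaces. As in the original proof, we show hardness for the 1-norm. For a selection $S\subseteq[p]$, the instance distance and the solution distance are then
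\[
d_\I^S(i,j)=\sum_{f\in S}\bigl|\phi_\I(I^i)_f-\phi_\I(I^j)_f\bigr|
\qquad\text{and}\qquad
d_\X(i,j)=\bigl\|\phi_\X(I^i,x^i)-\phi_\X(I^j,x^j)\bigr\|_1 .
\]

\begin{definition}[Optimistic and pessimistic neighbors]
Let $S\subseteq[p]$, $i\in[N]$ and $k\in[N-1]$. Sort the data points $j\neq i$ by increasing $d_\I^S(i,j)$. Break ties by increasing $d_\X(i,j)$ in the \emph{optimistic} case and by decreasing $d_\X(i,j)$ in the \emph{pessimistic} case, and break remaining ties arbitrarily. The first $k$ points form the set of \emph{neighbors} $\mathcal{N}_k(i,S)$.
\end{definition}

\begin{definition}[\fspeo]
Given $N$ data points, $k\in[N-1]$ and $L\in[p]$, the optimistic or pessimistic \fspeo is to minimize
\[
D(S)=\sum_{i\in[N]}\ \sum_{j\in\mathcal{N}_k(i,S)} d_\X(i,j)
\]
over all $S\subseteq[p]$ with $1\le|S|\le L$, using optimistic or pessimistic neighbors, respectively. The \emph{decision variant} asks whether the minimum is at most a given number $V$.
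\end{definition}

The condition $|S|\ge1$ is also imposed in the proof and in the integer programs of \citet{aigner2025feature}. Without it, the empty selection would always be optimal in the optimistic case.

\subsection{Example for Feature Selection with Increasing Features}

Table~\ref{tab:example} shows six data points that form three pairs $a_i,b_i$ with equal solution features. We set $k=L=1$. Under every feature, the two points of a pair have distance $2$, while the gap between consecutive pairs is either $1$ or $3$. If a gap is $1$, the two points next to it become each other's neighbors, at a total cost of $2$. The first gap is wide for the features in $\{1,2\}$, and the second for those in $\{2,3\}$. Hence, a feature has objective value $0$ exactly if it lies in both sets.

\begin{table}[htbp]
\centering
\caption{Six data points with increasing instance features.}\label{tab:example}
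\begin{tabular}{l|cc|cc|cc|c}
 & $a_0$ & $b_0$ & $a_1$ & $b_1$ & $a_2$ & $b_2$ & $D(\{f\})$\\
\hline
instance feature $f=1$ & 0 & 2 & 5 & 7 & 8 & 10 & 2\\
instance feature $f=2$ & 0 & 2 & 5 & 7 & 10 & 12 & 0\\
instance feature $f=3$ & 0 & 2 & 3 & 5 & 8 & 10 & 2\\
\hline
solution feature & 0 & 0 & 1 & 1 & 0 & 0 &
\end{tabular}
\end{table}

\section{Hardness of Feature Selection for Explainable Optimization}\label{sec:theory}

We reduce from the Hitting Set problem. Its input consists of $m\ge1$ sets $E_1,\ldots,E_m\subseteq[p]$ and a number $L\in[p]$. The question is whether some $S\subseteq[p]$ with $|S|\le L$ intersects every $E_i$. Any such $S$ is nonempty. Hitting Set is NP-complete \citep[Problem~SP8]{garey1979computers}, and this is the only external result we use.

\begin{theorem}\label{thm:main}
The decision variants of the optimistic and the pessimistic \fspeo are NP-hard, even for $k=1$ and a single binary solution feature.
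\end{theorem}

\begin{proof}
Given a Hitting Set instance, we keep $p$ and $L$, set $k=V=1$, and create a sequence of $2m+2$ data points
\[
a_0,\ b_0,\ a_1,\ b_1,\ \ldots,\ a_m,\ b_m .
\]
We call $a_i$ and $b_i$ \emph{partners} and give both the solution feature $i \bmod 2$. Each instance feature $f\in[p]$ has value $0$ at $a_0$ and increases along the sequence:
\begin{itemize}
\item from $a_i$ to $b_i$ by $2$,
\item from $b_{i-1}$ to $a_i$ by $3L$ if $f\in E_i$, and by $1$ otherwise.
\end{itemize}
This construction takes polynomial time.

Let $S\subseteq[p]$ with $1\le|S|\le L$. Since every feature increases strictly, a nearest neighbor of a point must be adjacent to it in the sequence. The end points $a_0$ and $b_m$ therefore choose their partners and contribute $0$ to $D(S)$. The remaining points are $b_{i-1}$ and $a_i$ for $i\in[m]$. Each of these two chooses either its partner, at instance distance $2|S|$ and solution distance $0$, or the other of the two, at solution distance $1$. By construction,
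\begin{align*}
d_\I^S(b_{i-1},a_i)&\ge 3L>2|S| &&\text{if } S\cap E_i\neq\emptyset,\\
d_\I^S(b_{i-1},a_i)&=|S|<2|S| &&\text{if } S\cap E_i=\emptyset .
\end{align*}
So both points contribute $0$ in the first case, and both contribute $1$ in the second. All nearest neighbors are unique, and hence in either problem variant
\[
D(S)=2\,\bigl|\{i\in[m] : S\cap E_i=\emptyset\}\bigr| .
\]
Thus $D(S)\le V$ holds if and only if $S$ intersects every $E_i$.
\end{proof}

Once the distances are known, $D(S)$ can be computed by sorting. Both decision variants therefore lie in NP whenever the distances are computable in polynomial time, and in particular they are NP-complete for the 1-norm. This holds in the strong sense, as all feature values in the proof are integers between $0$ and $2+m(3L+2)$.

This completes the proof of the result of \citet{aigner2025feature}. We add that neither the choice $k=1$ nor the 1-norm is essential.

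\begin{theorem}\label{thm:general}
Fix $k\ge1$ and $r\in[1,\infty]$, and let $d_\I^S$ be the distance in the $r$-norm on the selected features. For both variants of the \fspeo, it is NP-hard to distinguish instances with optimal value $0$ from instances with optimal value at least $2$. In particular, no polynomial-time algorithm achieves a finite approximation ratio unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
In the construction above, we replace each pair of partners by a block of $k+1$ consecutive points that starts with $a_i$ and ends with $b_i$. All points of this block have solution feature $i\bmod 2$, and every instance feature increases by $2$ from one of them to the next. Between blocks, we replace the increment $3L$ by $3kL$. Let $1\le|S|\le L$, and let $\sigma\in[1,L]$ be the $r$-norm of the all-ones vector with $|S|$ entries.

Suppose that $S$ intersects every $E_i$. Then points from different blocks differ by at least $3kL$ in some selected feature, whereas points from the same block have distance at most $2k\sigma<3kL$. The neighbors of each point are thus the $k$ other points of its block, and $D(S)=0$.

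Suppose that $S\cap E_i=\emptyset$ for some $i$. Then $b_{i-1}$ and $a_i$ have distance $\sigma$. Any third point differs from each of them by at least $2$ in every feature, and so has distance at least $2\sigma$ from both. Hence $b_{i-1}$ and $a_i$ are neighbors of each other, and $D(S)\ge2$.

Finally, an algorithm with a finite approximation ratio returns a selection of value $0$ whenever one exists, and therefore decides Hitting Set.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusion}

We gave a short proof that selecting instance features for data-driven explanations is NP-hard under both tie-breaking rules. The proof shows that the difficulty does not depend on ties, large neighborhoods, or detailed descriptions of solutions. It is present even if all features agree on the order of the historic instances and differ only in their spacing.

Our construction uses features with many distinct values, and the inapproximability result rests on instances with optimal value zero. Natural next steps are therefore to study features with few values, and to look for algorithms with additive performance guarantees.

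\end{document}
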